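# On the Cost of Weight Tying in Looped Transformers: Sharp Rates and an Exponential Gain via Timestep Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Sato proposed timestep encoding to overcome a limitation of Looped Transformers, which they inferred from an upper bound on the approximation error. We prove that weight tying imposes a limitation and determine its size, in the hardmax–ReLU model with heads of size one used in their constructions. For an explicit 1-Lipschitz function of long sequences, the optimal uniform error after $r$ loops is $\Theta(r^{-(\tau+2)})$, where $\tau$ is the number of weights allowed unlimited precision. With their sinusoidal timestep encoder, one fixed network attains error $2^{-\Theta(r)}$ for all lengths. The number of loops thus drops exponentially while the parameter count stays constant. For contextual mapping, we prove an exponential gap at every head size.

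## 1. Introduction

A Looped Transformer applies one block repeatedly, so its depth can grow while its parameter count stays fixed. Xu and Sato (2025) showed that such a model approximates every continuous permutation-equivariant function. They attributed two terms of their error bound to weight tying. This led them to the Timestep-Modulated Looped Transformer (TMLT), in which a small network reads the loop index and rescales the output of the block.

Their analysis leaves open whether a better tied construction could match TMLT. Known lower bounds do not settle this. They count parameters, and a timestep encoder adds only a constant number. Even untying every loop gains only a square in the worst-case rate for Lipschitz functions (Liang & Chen, 2026).

We identify a different obstruction. A tied block multiplies by the same few constants in every loop. Since these constants commute, $r$ loops produce only polynomially many distinct products. A token therefore carries few bits about its input, even when the weights are arbitrary reals. A multiplier that changes with the loop can produce exponentially many products.

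The paper makes three contributions.

- We determine the optimal rate of fixed-size Looped Transformers on an explicit target. Each unlimited-precision weight gains exactly one power of $r$, and so does an arbitrary *additive* timestep encoding (Theorem 3.3).
- We show that one TMLT converges exponentially on the same target, which is optimal even for untied networks (Theorem 4.1).
- For polynomial vocabularies, we show that the $N$ loops Xu and Sato use for contextual mapping can be reduced to any positive power of $N$, but no further, at any fixed head size. TMLT needs only $O(\log N)$ loops (Theorem 5.2).

## 2. Background

We first fix the models and then review the closest results.

**Notations.** Logarithms have base 2, $\sigma(u)=\max\{u,0\}$, $N$ is the sequence length, and $r\ge1$ is the number of loops. Positive constants $c,C$ may change from line to line. They never depend on $r$, $N$, the vocabulary size, or the values of the weights.

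### 2.1. Transformer Architecture

A layer with $h$ heads of size $s$ and feed-forward width $q$ maps $Z\in\mathbb R^{m\times N}$ to $Z'+\mathrm{FF}(Z')$, where

$$Z'=Z+\sum_{i=1}^h W_O^iW_V^iZ\,\sigma_H\big[(W_K^iZ)^\top W_Q^iZ\big],\qquad \mathrm{FF}(u)=W_2\sigma(W_1u+b_1)+b_2 .$$

FF acts token-wise. The hardmax $\sigma_H$ replaces each column by the uniform distribution on its maximizers, which we call the *attended set*. Arithmetic is exact, and there is no normalization or positional encoding. The constructions of Xu and Sato are carried out in this model with $s=1$, and softmax enters only as an approximation of hardmax.

### 2.2. Looped Transformer

A block $\mathrm{TF}$ is a composition of $L$ layers, and $(m,h,s,q,L)$ is its *architecture*. A Looped Transformer is $\mathcal L_2\circ\mathrm{TF}^{\circ r}\circ\mathcal L_1$, with token-wise affine maps $\mathcal L_1:\mathbb R\to\mathbb R^m$ and $\mathcal L_2:\mathbb R^m\to\mathbb R$. The loop index $t$ can enter in two ways.

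- An *additive encoding* adds a vector $a_t\in\mathbb R^m$ to every token before loop $t$, as in Dehghani et al. (2019). We allow arbitrary $a_t$.
- A *TMLT* replaces $\mathrm{FF}$ by $\eta(t)\odot\mathrm{FF}$, using the encoder of Xu and Sato:
$$\eta(t)=W_5\,\mathrm{SiLU}\big(W_3\,\mathrm{SiLU}(W_4\mathrm{PE}(t)+b_4)+b_3\big)+b_5 .$$
Here $\mathrm{SiLU}(u)=u/(1+e^{-u})$, and the sinusoidal encoding $\mathrm{PE}(t)$ has first entry $\sin t$.

### 2.3. Theoretical Analysis of Weight Tying

Table 1 places our result among earlier ones.

**Table 1.** Approximation error after $r$ loops of a fixed-size block.

| Paper | Target | Tied | Loop-dependent | Parameters of the loop-dependent model |
|---|---|---|---|---|
| Xu & Sato (2025) | Continuous sequence maps | Upper bound only | No rate stated | – |
| Yarotsky (2018); Zhang et al. (2023); Liang & Chen (2026) | Worst Lipschitz function on $[0,1]^d$ | $\Theta(r^{-1/d})$ | $\Theta(r^{-2/d})$ | $\Theta(r)$ |
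| **This paper** | Explicit Lipschitz function, all lengths | $\Theta(r^{-(\tau+2)})$ | $2^{-\Theta(r)}$ | $O(1)$ |

**Rates under weight sharing.** Liang and Chen (2026) prove the sharp rate $(Jr)^{-1/d}$ for $r$ calls to $J$ stored ReLU modules. Saunshi et al. (2025) simulate distinct layers by a looped block whose size grows with their number. We know of no earlier superpolynomial separation in loops between tied and timestep-modulated blocks of fixed size.

**Contextual mappings.** Yun et al. (2020) introduced these maps, and Kim et al. (2023) built them with $2N$ attention layers. Kajitsuka and Sato (2024) showed that one softmax layer suffices and one hardmax layer does not. Encoding a multiset as a sum of independent numbers goes back at least to Zaheer et al. (2017). Amir et al. (2023) and Bravo et al. (2024) obtain such numbers from analytic activations with generic weights. We apply their idea to the timestep encoder, which never sees the input.

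**Communication arguments.** We use the cut-and-paste argument for equality (Yao, 1979). Its applications to Transformers usually assume bounded precision (Sanford et al., 2023). Merrill et al. (2022) bound the size of the values in hardmax networks over floats. Our counting lemma gives an information bound for arbitrary real weights.

## 3. Approximation Rate Analysis

This section defines a measure of weight precision and a target function, and then states the optimal rate for tied blocks.

### 3.1. Preliminaries

**Definition 3.1.** Fix $\kappa\ge1$. A Looped Transformer for length $N\ge2$ has *$\tau$ real weights* if there are $\theta_1,\dots,\theta_\tau\in\mathbb R$ such that every weight and bias is either some $\theta_i$ or a fraction whose numerator and denominator have absolute value at most $N^\kappa$.

Every network with $W$ parameters has $W$ real weights, so unrestricted networks are included. Constants may depend on the architecture, $\tau$ and $\kappa$.

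### 3.2. Definition of the Target Function

The target detects whether the tokens fail to be symmetric about $1/2$. A *level-$k$ cell* is an open interval $(j2^{-k},(j+1)2^{-k})\subset[0,1]$.

**Definition 3.2 (Asymmetry margin).** A sequence $X=(x_1,\dots,x_N)\in[0,1]^N$ is *balanced at level $k$* if every level-$k$ cell $I$ contains as many tokens as its mirror image $1-I$. Set

$$\rho_k(X)=\min_j\operatorname{dist}(x_j,2^{-k}\mathbb Z),\qquad f_k(X)=\begin{cases}0&\text{if $X$ is balanced at level $k$},\\ \rho_k(X)&\text{otherwise},\end{cases}$$

and $f=\sup_{k\ge1}f_k$.

We have $0\le f_k\le2^{-k-1}$. The function $\rho_k$ is 1-Lipschitz in the maximum norm, and changing the balance of $X$ requires moving a token by at least $\rho_k(X)$. Hence each $f_k$ is 1-Lipschitz, and so is $f$.

Writing $f(X)$ at every position gives a permutation-equivariant map. Its token and contextual moduli of continuity, in the sense of Xu and Sato, are at most $\delta$ at scale $\delta$ for every $N$. The error of a network $\Phi$ is

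$$E_N(\Phi)=\sup_{X\in[0,1]^N}\max_j|\Phi(X)_j-f(X)| .$$

### 3.3. Main Result

**Theorem 3.3.** *Let $\tau\ge0$ be an integer.*

*(a) Fix $\kappa$ and any architecture with $s=1$. For every $r$ and every even $N\ge Cr^{2\tau+4}$, every Looped Transformer with $r$ loops and $\tau$ real weights has*
$$E_N\ge c\,r^{-(\tau+2)} .$$

*(b) There are $\kappa$ and an architecture with $s=L=1$ such that, for every $r$ and every $N\ge\max\{2,r^{\tau+2}\}$, some Looped Transformer with $r$ loops and $\tau$ real weights has*
$$E_N\le C\,r^{-(\tau+2)} .$$

*(c) If additive encodings are allowed, both statements hold with $\tau+1$ in place of $\tau$ in every exponent.*

**Corollary 3.4.** *A fixed architecture with $s=1$ and $W$ parameters needs $\Omega(\varepsilon^{-1/(W+2)})$ loops to reach error $\varepsilon$ at all lengths. This holds even if its weights are arbitrary reals chosen anew for each $\varepsilon$ and $N$.*

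The lower bound covers two natural modifications.

- Xu and Sato ask whether multi-layer blocks overcome the limitations of one layer. On this target, any fixed $L$ gives the same exponent for a given $\tau$.
- Adding the input embedding in every loop does not change the exponent, since a larger block can store and add that embedding itself.

### 3.4. Proof Sketch

Appendix A contains the full proof.

**Step 1. Counting values.** Attention scores affect only which tokens are averaged. Every state coordinate is therefore a polynomial of degree $O(r)$ in $\theta_1,\dots,\theta_\tau$. On grid inputs it has $O(r^\tau)$ rational coefficients of $O(r\log N)$ bits each.

**Step 2. Cutting the sequence.** The tokens left and right of $1/2$ exchange $O(1)$ such numbers per loop, or $O(r^{\tau+2}\log N)$ bits in total. Reaching error $c/K$ requires them to compare two histograms with $K$ bins, which takes $\Omega(K\log N)$ bits.

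**Step 3. Matching the bound.** Each token splits its cell index into $\tau+2$ digits of size $O(r)$. It uses $\tau+1$ digits as the exponents of a monomial. The last digit selects the loop in which this monomial enters a signed average. All these averages vanish exactly when the sequence is balanced.

## 4. From Polynomial to Exponential: The Role of Timestep Encoding

We now show that timestep modulation removes this limitation.

### 4.1. Motivation

Suppose that a token multiplies a register by $\gamma_k$ whenever the $k$-th bit of its cell index is 1. If the $\gamma_k$ are all equal, the product records only the number of ones. If they are algebraically independent, it records the whole index, and one average records the whole histogram. A single SiLU neuron reading $\sin t$ generates such a sequence.

### 4.2. Approximation Rate of TMLT

For $w\in(0,1/2)$, let one coordinate of $\eta(t)$ equal

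$$\mathrm{SiLU}(w\sin t)-\tfrac12 \tag{1}$$

and let all the others equal 1. The encoder of Section 2.2 represents this choice because $\mathrm{SiLU}(u)-\mathrm{SiLU}(-u)=u$.

**Theorem 4.1.** *(a) There are a block with $s=L=1$ and maps $\mathcal L_1,\mathcal L_2$, all with fixed rational weights, such that for all but countably many $w\in(0,1/2)$, the TMLT with modulation (1) satisfies*
$$E_N\le2^{-cr}\qquad\text{for all } r,N\ge1 .$$

*(b) For every architecture and every even $N$, any network with $r$ blocks has $E_N\ge2^{-Cr}$, even if the blocks have independent weights.*

The proof is in Appendix B. Error $\varepsilon$ thus costs $\Theta(\log(1/\varepsilon))$ loops with modulation and a power of $1/\varepsilon$ without it.

## 5. Contextual Mapping

For contextual mapping, the gap holds at every head size. As in Xu and Sato, the input consists of $N$ distinct token IDs from $\{0,\dots,V-1\}$.

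**Definition 5.1.** A map $\Phi$ on these inputs is a *contextual mapping* if $\Phi(z)_i=\Phi(z')_j$ implies that $z_i=z'_j$ and that $z'$ is a permutation of $z$.

**Theorem 5.2.** *Let $N\ge4$ and $V\ge2N$. Put $\beta=1$ if $s=1$, and $\beta=1/(s+1)!$ otherwise.*

*(a) For every architecture, a Looped Transformer with $\tau$ real weights that computes a contextual mapping needs*
$$r\ge c\,\big(N^{\beta}/\log N\big)^{1/(\tau+1)} .$$
*With additive encodings, the bound holds with exponent $1/(\tau+2)$.*

*(b) If $V\le N^a$ for a fixed $a$, a fixed architecture with $s=L=1$, a suitable $\kappa$ and $\tau$ real weights computes a contextual mapping in $O(V^{1/(\tau+1)})$ loops.*

*(c) A fixed-size TMLT with $s=L=1$ computes one in $O(\log V)$ loops. For any fixed architecture with $s=1$, even untied blocks need $r=\Omega(\log N)$.*

The proof is in Appendix C. For $s=1$ and $V=O(N)$, the tied optimum is $N^{1/(\tau+1)}$ up to a logarithmic factor, while the modulated optimum is $\Theta(\log N)$.

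## 6. Conclusion

Timestep modulation can reduce the number of loops exponentially without changing the order of the parameter count. Additive encodings and deeper fixed blocks cannot match it on the tasks studied here.

These results concern exact arithmetic, hardmax and ReLU, without normalization. Theorem 5.2(a) fails for softmax by Kajitsuka and Sato (2024). Theorem 3.3(a) uses the uniform norm and lengths that grow with $r$. It also uses $s=1$: keys $(z,z^2)$ and queries $(2z,-1)$ would let tokens with equal cell index $z$ find each other directly. Whether some other target gives an exponential gap in approximation for larger heads, or in $L^p$, remains open.

## A. Proofs for Theorem 3.3

### A.1. Counting Values

**Lemma A.1.** *Fix a Looped Transformer for length $N\ge2$ with $r$ loops and $\tau$ real weights, and integers $U,A\ge1$. There is a set $\mathcal V\subset\mathbb R$ with*
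$$\log|\mathcal V|\le Cr^{\tau}(\log U+Ar\log N)$$
*and the following property. Suppose that an input satisfies two conditions:*

1. *Its tokens are fractions with a common denominator, and this denominator and all numerators have absolute value at most $U$.*
2. *In each layer of the run, the attended sets have at most $A$ distinct sizes.*

*Then $\mathcal V$ contains every coordinate of every state, key and value in the run, and every sum of at most $N$ of these. With additive encodings, the same holds with $r^{\tau+1}$ in place of $r^\tau$.*

*Proof.* For an integer polynomial $P$ in $\tau$ variables, let $\|P\|$ be the sum of the absolute values of its coefficients. A family of numbers has *size* $(D,B)$ if its members can be written as $P(\theta)/Q$ with a common integer $1\le Q\le B$, $\deg P\le D$ and $\|P\|\le B$.

The inputs have size $(0,U)$. The weights have size $(1,N^C)$, with the product of their denominators as common denominator. We follow the family of all numbers computed so far, omitting attention scores. If it has size $(D,B)$, the next operation changes it as follows.

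- Applying an affine map of the network to all tokens gives size $(D+1,N^CB)$.
- ReLU returns its argument or zero, so it preserves the size.
- Forming all attention averages of one layer gives size $(D,N^AB)$. To see this, multiply $Q$ by the product $E\le N^A$ of the distinct attended-set sizes. An average of $n$ members then has numerator $(E/n)\sum_jP_j$, of norm at most $EB$.
- Forming sums of at most $N$ members, which includes skip connections, gives size $(D,NB)$.

Each layer has four affine stages, one averaging stage and two skip connections. All numbers in the statement therefore form a family of size $(4Lr+1,B)$ with $B=UN^{CAr}$. Let $\mathcal V$ consist of all $P(\theta)/Q$ within these bounds. Such a $P$ has at most $(4Lr+2)^\tau$ coefficients, so
$$|\mathcal V|\le B\,(2B+1)^{(4Lr+2)^\tau}.$$

For additive encodings, treat the $mr$ entries of $a_1,\dots,a_r$ as further variables. Adding $a_t$ at most doubles $B$. Numbers in the family are never multiplied by each other, so every numerator has total degree at most one in the new variables. The number of coefficients therefore grows by a factor of at most $mr+1$. ∎

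### A.2. Lower Bound

When $s=1$, a token attends to the tokens of largest key, to those of smallest key, or to all tokens, according as its query is positive, negative or zero. Lemma A.1 thus applies with $A=2h+1$.

The *summary* of a group of tokens at a head consists of:

- the largest and smallest key in the group;
- for each of these two keys, the number of tokens attaining it and the sum of their values;
- the sum of all values in the group.

For a sequence split into two groups, the output of a head at a token is determined by that token's query and the two summaries.

Let $N=2n$ and $K=2^{k-1}\ge2$, and assume $N\ge4K^2$. Consider multisets $\alpha$ of $n$ midpoints of the $K$ level-$k$ cells in $(0,1/2)$. Their number is
$$\binom{n+K-1}{K-1}\ge(n/K)^{K-1}\ge N^{(K-1)/2}.$$
Let $X(\alpha,\alpha')$ list $\alpha$ in its first half and $1-\alpha'$ in its second half, each in increasing order. Then
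$$f(X(\alpha,\alpha))=0,\qquad f(X(\alpha,\alpha'))\ge\frac1{4K}\quad\text{for }\alpha\ne\alpha'. \tag{2}$$

The *transcript* of $\alpha$ lists the summaries of both halves at all $hLr$ head evaluations on $X(\alpha,\alpha)$. Its entries are integers at most $N$ or elements of the set $\mathcal V$ for $U=4K$. There are thus at most $N^{C_1r^{\tau+2}}$ transcripts, with $C_1$ independent of $K$.

Choose $K$ to be the least power of two exceeding $2C_1r^{\tau+2}+1$. Then $K=O(r^{\tau+2})$, and $N\ge4K^2$ follows from the hypothesis on $N$. Two different multisets $\alpha,\alpha'$ now share a transcript.

We claim that on $X(\alpha,\alpha')$ the first half always has the same states as on $X(\alpha,\alpha)$, and the second half the same states as on $X(\alpha',\alpha')$. This is true after $\mathcal L_1$. If it is true before a layer, the shared transcript shows that all three runs have the same two summaries at each head. Corresponding tokens then receive the same head outputs, so the claim is true after the layer.

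The first token therefore has the same output on $X(\alpha,\alpha)$ and $X(\alpha,\alpha')$. By (2), $E_N\ge1/(8K)$, which proves (a). The additive case of Lemma A.1 gives the lower bound in (c). ∎

### A.3. Implementing Programs in a Single Layer

We describe our constructions as programs, in the spirit of Giannou et al. (2023). Each token has finitely many registers, initialized by an affine function of its input. Two of them hold the input $x$ and the constant 1. There are two kinds of instruction.

- An *update* adds $\sum_i\mathbf c_i\,\sigma(\ell_i)$ to the register vector and passes to a specified instruction. Each $\ell_i$ is affine in the token's registers and in the outputs of hardmax heads of size one that read the registers.
- A *branch* tests whether a counter is zero. A *counter* is a register that always holds a nonnegative integer, the same for all tokens and inputs.

A program halts by repeating an empty update.

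**Lemma A.2.** *Suppose that throughout a run, all forms $\ell_i$ of all instructions are at most an integer $B$. Then one layer with $s=1$ executes one instruction per loop. Its size depends only on the numbers of registers, instructions, heads and forms. Its weights are $0$, $\pm1$, $B$, coefficients of the program, and constant terms of the $\ell_i$ shifted by $-B$.*

*Proof.* Add one-hot coordinates $\pi_j$ that mark the current instruction, and one scratch coordinate per head. Every head runs in every loop and writes to its scratch coordinate. FF clears these coordinates using $u=\sigma(u)-\sigma(-u)$.

For update $j$, use the units $\sigma(\ell_i-B(1-\pi_j))$. They equal $\sigma(\ell_i)$ when $\pi_j=1$ and vanish otherwise. Subtract $\sigma(\pi_j)$ from $\pi_j$ and add it to the successor's coordinate. For a branch on a counter $n$, also subtract $\sigma(\pi_j)$, then add $\sigma(\pi_j-n)$ to the successor for zero and $\sigma(\pi_j)-\sigma(\pi_j-n)$ to the other successor. ∎

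With temporary registers, an assignment built from affine maps, $\sigma$, $|\cdot|$, min, max and head outputs takes a constant number of instructions. Heads with query $0$, $1$ and $-1$ give the mean, maximum and minimum of a register over all tokens.

We also need a sign test. Take two heads with key and value $x$, and with queries $u$ and $-u$. The difference of their outputs is
$$\mathrm{sg}(u)=g\cdot\operatorname{sign}(u),\qquad g=\max_jx_j-\min_jx_j,$$
where $\operatorname{sign}(0)=0$.

### A.4. Testing Balance

For a token $x$, define
$$v_0=x,\qquad b_k=\mathbf 1[v_{k-1}>2^{-k}],\qquad v_k=|v_{k-1}-2^{-k}| .$$
By induction, $v_k$ maps the closure of each level-$k$ cell isometrically onto $[0,2^{-k}]$, and the words $(b_1,\dots,b_k)$ label these cells bijectively. In particular,
$$\operatorname{dist}(x,2^{-k}\mathbb Z)=\min\{v_k,\,2^{-k}-v_k\}. \tag{3}$$

For $x\neq1/2$, the reflection $x\mapsto1-x$ flips $b_1$ and preserves all later bits. For $u\in\{0,1\}^{k-1}$, let $H_k(u)$ be the sum of $2b_1-1$ over the tokens with $(b_2,\dots,b_k)=u$. If $\rho_k>0$, then $X$ is balanced at level $k$ exactly when $H_k\equiv0$.

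For a real number $S$, put
$$e=\sigma\big(\min_jx_j-\tfrac12\big)+\sigma\big(\tfrac12-\max_jx_j\big),\qquad R_k(S)=\min\{\rho_k,\ e+|\mathrm{sg}(S)|\}.$$
Always $0\le R_k(S)\le\rho_k$. By (3), a program holding $v_k$, $2^{-k}$ and $S$ computes $R_k(S)$ in a constant number of instructions.

**Lemma A.3.** *Let $S_1,\dots,S_D$ be real numbers, with $D\ge1$. If $\rho_k>0$ and both sides of $1/2$ contain tokens, assume that they all vanish exactly when $H_k\equiv0$. Then $\max_iR_k(S_i)=f_k(X)$.*

*Proof.* If $\rho_k=0$, both quantities vanish, so let $\rho_k>0$. If all tokens lie on one side of $1/2$, then $X$ is unbalanced and $e\ge\rho_k$, so both equal $\rho_k$. Otherwise $e=0$ and $g\ge2\rho_k$, so $R_k(S)=\rho_k\mathbf 1[S\ne0]$. ∎

### A.5. Upper Bound

Take algebraically independent $\theta_1,\dots,\theta_\tau\in(0,1)$ and put $\theta_0=1/(3N+1)$.

**Lemma A.4.** *A nonzero integer polynomial with coefficients of absolute value at most $3N$ does not vanish at $(\theta_0,\dots,\theta_\tau)$.*

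*Proof.* By algebraic independence, it suffices to consider polynomials in $\theta_0$ alone. Their lowest nonzero term dominates the rest, since $3N\sum_{i=1}^n\theta_0^i<1$ for every $n$. ∎

Fix $k_*\ge1$ and $\Lambda=2^{k_*}$. Initialize $v=x$, $\delta=1$, $\mathrm{out}=0$, digits $d_0,\dots,d_{\tau+1}=0$ and counters $D_0,\dots,D_{\tau+1}=1$. Write $D$ for $D_{\tau+1}$. For $k=1,\dots,k_*$, execute the following pass.

1. Set $\delta\leftarrow\delta/2$, then $b\leftarrow\min\{1,\sigma(\Lambda(v-\delta))\}$, then $v\leftarrow|v-\delta|$.
2. If $k=1$, store $b$ as $b_1$. Otherwise set
$$(d_0,\dots,d_{\tau+1})\leftarrow(d_1,\dots,d_{\tau+1},2d_0+b),\qquad(D_0,\dots,D_{\tau+1})\leftarrow(D_1,\dots,D_{\tau+1},2D_0).$$
3. Set $y\leftarrow1$. For $n=0,\dots,D-1$ and $i=0,\dots,\tau$, set
$$y\leftarrow y+(\theta_i-1)\,\sigma\big(y-\sigma(n+1-d_i)\big).$$
4. For $n=0,\dots,D-1$, set
$$y'\leftarrow\sigma(y-|d_{\tau+1}-n|),\qquad S\leftarrow\operatorname{mean}\big(2\sigma(y'-1+b_1)-y'\big),\qquad\mathrm{out}\leftarrow\max\{\mathrm{out},R_k(S)\}.$$

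**Correctness.** The register $v$ always holds the exact value $v_k$, and $y\in[0,1]$.

Suppose first that $\rho_k\ge1/\Lambda$. For $i\le k$ we have $|v_{i-1}-2^{-i}|=v_i\ge\rho_k$, so the first $k$ bits are computed exactly. The digits are then integers below $D$ that determine $(b_2,\dots,b_k)$. Step 3 multiplies $y$ by $\theta_i$ exactly when $n<d_i$, so it produces $y=\prod_{i=0}^\tau\theta_i^{d_i}$.

In Step 4, $NS$ is a polynomial in $\theta_0,\dots,\theta_\tau$. Its coefficients are the values $H_k(u)$ for the words $u$ whose last digit is $n$. By Lemmas A.4 and A.3, the largest $R_k(S)$ in this pass equals $f_k(X)$.

If instead $\rho_k<1/\Lambda$, then $f_k(X)$ and every $R_k(S)$ lie in $[0,1/\Lambda)$. Levels above $k_*$ contribute at most $2^{-k_*-2}$. The final error is therefore at most $2^{-k_*}$.

**Cost.** In pass $k$ we have $D=2^{\lceil(k-1)/(\tau+2)\rceil}$. The program thus executes at most $C_22^{k_*/(\tau+2)}$ instructions, for some $C_2\ge1$. Choose the largest $k_*$ for which this is at most $r$. The error is then $O(r^{-(\tau+2)})$. If there is no such $k_*$, then $r$ is bounded and the zero network suffices.

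Since $\Lambda\le r^{\tau+2}\le N$, Lemma A.2 applies with $B=O(N)$. The only weights that are not fractions of size $N^{O(1)}$ are $\theta_i-1$ for $1\le i\le\tau$. This proves (b).

**Additive encodings.** Run the program for $\tau+1$, but omit $i=\tau+1$ from Step 3 and replace $y\leftarrow1$ by a table lookup. Start with $y=0$. For $n=0,\dots,D-1$, clear a register $u$, let the encoding add $\theta_{\tau+1}^n$ to it, and set
$$y\leftarrow\max\{y,\ \sigma(u-|d_{\tau+1}-n|)\}.$$
The encoding can do this because the timing of instructions does not depend on the input. For integer digits the lookup gives $y=\theta_{\tau+1}^{d_{\tau+1}}$, and the block uses only $\tau$ real weights. This completes (c). ∎

## B. Proofs for Theorem 4.1

### B.1. Independence of the Scaling Parameters

**Lemma B.1.** *For all but countably many $w\in(0,1/2)$, the numbers $\gamma_t=\frac12+\mathrm{SiLU}(w\sin t)$, $t=1,2,\dots$, lie in $(0,1)$ and are algebraically independent over $\mathbb Q$.*

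*Proof.* The range follows from $|\mathrm{SiLU}(u)|\le|u|$.

The numbers $\lambda_t=\sin t$ are linearly independent over $\mathbb Q$. Otherwise $e^{\mathrm i}$ would be a root of a nonzero rational Laurent polynomial, contradicting Lindemann's theorem that $e^z$ is transcendental for algebraic $z\ne0$.

Distinct monomials in the functions $w\mapsto e^{-\lambda_tw}$ are therefore exponentials with distinct rates. Comparing growth as $w\to\infty$ shows that they are linearly independent over $\mathbb R[w]$. So the functions $e^{-\lambda_tw}$ are algebraically independent over $\mathbb R(w)$.

Since $\gamma_t(w)=\frac12+\lambda_tw/(1+e^{-\lambda_tw})$, the functions $\gamma_1,\dots,\gamma_T$ generate the same field over $\mathbb R(w)$ as $e^{-\lambda_1w},\dots,e^{-\lambda_Tw}$. They too are algebraically independent. For each nonzero integer polynomial $P$, the function $P(\gamma_1(w),\dots,\gamma_T(w))$ is thus analytic on $\mathbb R$ and not identically zero, so it has countably many zeros. There are countably many $P$. ∎

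### B.2. Upper Bound

Let $p$ be the register scaled by (1), whose value at loop $t$ is $\gamma_t-1$. In the layer of Lemma A.2, an instruction that adds $u$ to $p$ now adds $(\gamma_t-1)u$. Only Step 3 below writes to $p$.

Start with $p=\mathrm{out}=0$. Set $\delta=\frac12$, $v=|x-\frac12|$ and $y_0=\mathrm{sg}(x-\frac12)$, and write $y=y_0+p$. Repeat the following pass forever. The index $k=1,2,\dots$ is not stored.

1. Set $\mathrm{out}\leftarrow\max\{\mathrm{out},R_k(\operatorname{mean}(y))\}$.
2. Set $\delta\leftarrow\delta/2$, then $z\leftarrow\sigma(\mathrm{sg}(v-\delta))$, then $v\leftarrow|v-\delta|$.
3. Set $u\leftarrow\max\{-z,\min\{y,z\}\}$, then $p\leftarrow p+(\gamma_t-1)u$.

Step 2 gives $z=g\,b_{k+1}$. Since $|y|\le g$, Step 3 has $u=b_{k+1}y$. It therefore multiplies $y$ by $\gamma_t^{b_{k+1}}$, which preserves $|y|\le g$. These multiplications occur at distinct times $t_2<t_3<\cdots$ that do not depend on the input.

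If $\rho_k>0$, then at the start of pass $k$,
$$\operatorname{mean}(y)=\frac gN\sum_{(u_2,\dots,u_k)\in\{0,1\}^{k-1}}H_k(u_2,\dots,u_k)\prod_{i=2}^k\gamma_{t_i}^{u_i}.$$
When $g>0$, Lemma B.1 shows that this vanishes exactly when $H_k\equiv0$. By Lemma A.3, after $k$ passes $\mathrm{out}=\max_{i\le k}f_i(X)$, which is within $2^{-k-2}$ of $f(X)$.

All registers are bounded by absolute constants, so Lemma A.2 gives one block for all $r$ and $N$. At least $cr-2$ passes finish within $r$ loops. This proves (a). ∎

**Remark.** If the scaling parameters are chosen directly for a given $N\ge2$, one can take $\gamma_{t_i}=(N+1)^{-2^i}$. The products are then distinct powers of $1/(N+1)$, and the domination argument of Lemma A.4 applies. So rational multipliers with $O(\varepsilon^{-1}\log N)$ bits already give error $\varepsilon$.

### B.3. Lower Bound

We count affine pieces, as in Telgarsky (2016). Fix $k\ge2$. For $x\in[0,1/4]$, let $X(x)$ consist of $N/2$ copies of $x$ and $N/2$ copies of $1-x-2^{-k}$.

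If $x$ is the midpoint of a level-$k$ cell, then $f(X(x))\ge2^{-k-1}$. If $x\in2^{-k}\mathbb Z$, then $f(X(x))=0$. Indeed, $\rho_i=0$ for $i\ge k$. For $i<k$ with $\rho_i>0$, the points $x$ and $x+2^{-k}$ share a level-$i$ cell, so $X(x)$ is balanced.

An output with error below $2^{-k-2}$ therefore cannot be affine on any of the $2^{k-2}$ closed cells in $[0,1/4]$. It needs more than $2^{k-2}$ affine pieces, where single points count as pieces.

Equal tokens have equal states, so there are only two states to follow. On an interval where both are affine in $x$, the attended sets of a layer are determined by the signs of $2h$ polynomials of degree at most two. Once these signs are fixed, the ReLU pattern is determined by the signs of $2q$ affine functions. Each layer thus multiplies the number of pieces by at most a constant, and the output has at most $C^r$ pieces. Taking the least $k\ge2$ with $2^{k-2}\ge C^r$ proves (b). ∎

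## C. Proofs for Theorem 5.2

### C.1. Sizes of Attended Sets

For $s>1$, a layer can divide by many different attended-set sizes, and these denominators can carry information. The next lemma bounds their number.

**Lemma C.1.** *For a list of at most $N$ vectors in a real vector space, let $n(F)$ be the number of entries in a subspace $F$. As $F$ ranges over the subspaces of dimension at most $s$, $n(F)$ takes at most $C_sN^{1-1/(s+1)!}$ values.*

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Remove the zero vectors, which shift all counts equally. Put $T=N^{1-1/(s+1)!}$, and call a nonzero subspace $F$ *heavy* if $n(F)\ge T\dim F$. The other subspaces of dimension at most $s$ give at most $sT+1$ values.

Let $G$ be a minimal heavy subspace, of dimension $j\le s$. Every proper subspace of $G$ contains at most $T(j-1)$ entries, so it misses at least $T$ entries of $G$. Choosing entries one at a time outside the span of the previous ones gives at least $T^j$ ordered $j$-tuples of indices that span $G$. There are therefore at most $s(N/T)^s$ such subspaces $G$.

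Every heavy $F$ of dimension at most $s$ contains one of them. For $F\supseteq G$, the number $n(F)$ counts the entries of the quotient list that lie in $F/G$, a subspace of dimension at most $s-1$. By induction, the total number of values is at most
$$sT+1+s(N/T)^s\,C_{s-1}N^{1-1/s!}=sT+1+sC_{s-1}T .\qquad∎$$

### C.2. Lower Bound for Tied Blocks

Consider a head with keys $k_j\in\mathbb R^s$. For a nonzero query $u$ with largest score $\mu$, the attended set consists of the $j$ for which $(k_j,1)$ lies in the $s$-dimensional subspace $\{(k,t):\langle u,k\rangle=\mu t\}$. A zero query attends to all tokens. By Lemma C.1, or by the bound $2h+1$ when $s=1$, Lemma A.1 applies to every input with $U=V$ and $A=O(N^{1-\beta})$.

The final state of the first token must determine the set of tokens. Hence $|\mathcal V|^m\ge\binom VN\ge(V/N)^N$, which gives
$$N\log(V/N)\le Cr^\tau\big(\log V+rN^{1-\beta}\log N\big).$$
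Both $\log(V/N)$ and $\log N$ are at least 1, so $\log V\le2\log(V/N)\log N$. Dividing by $\log(V/N)$ yields $N^\beta\le Cr^{\tau+1}\log N$. Additive encodings contribute one more factor of $r$. This proves (a). ∎

### C.3. Upper Bounds

Let $k=\lceil\log V\rceil$, and map the token $z$ to $x=(z+\frac12)2^{-k}$. Step 1 of Appendix A.5 with $\Lambda=2^{k+1}$ extracts $b_1,\dots,b_k$ exactly, and these bits determine $z$.

For (b), distribute all $k$ bits cyclically among digits $d_0,\dots,d_\tau$, as in Step 2 there. Then run Step 3 once to obtain $y=\prod_i\theta_i^{d_i}$. This takes $O(V^{1/(\tau+1)})$ loops, and all rational weights have numerators and denominators of size $O(V)\le N^{O(1)}$.

For (c), write $y=1+p$ with $p$ the modulated register. After extracting each bit $b$, execute $p\leftarrow p+(\gamma_t-1)\sigma(y-1+b)$. In $O(\log V)$ loops this gives $y=\prod_i\gamma_{t_i}^{b_i}$.

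In both cases, output $2y+\operatorname{mean}(y)$. Multiplied by $N$, the output is a combination of one monomial per token ID, with integer coefficients in $[0,3N]$. By Lemma A.4 or Lemma B.1, it determines these coefficients. The unique coefficient above $N$ identifies the token itself, and the nonzero coefficients identify the set of tokens. ∎

### C.4. Lower Bound for Untied Blocks

Let $s=1$. Take the input made of the pairs $\{4j,4j+3\}$ for $0\le j<\lfloor N/2\rfloor$, together with $2N-2$ if $N$ is odd. Record the summary of the whole sequence at each head evaluation.

These summaries define a trajectory for any real starting token $x$, since the sign of its query selects each head output. Along this trajectory, record the signs of each query, of each key minus the two recorded extreme keys, and of each ReLU input. By induction over layers, the $x$ with given signs form an interval on which all states are affine in $x$. There are at most $((6h+1)(2q+1))^{Lr}$ such intervals.

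If this number is at most $\lfloor N/2\rfloor$, some pair $\{4j,4j+3\}$ lies in one interval. Replace it by $\{4j+1,4j+2\}$, a sum-preserving exchange like the one used by Amir et al. (2023).

By induction over layers, every summary is unchanged. The new keys compare with the extreme keys exactly as the old ones did, and the new values have the same sum. All other tokens therefore keep their outputs although the set of tokens has changed. A contextual mapping thus needs $r=\Omega(\log N)$, which completes (c). ∎
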